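# CVaR Optimization for MDPs: How Often Must the Risk Level Be Observed?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the zero-sum game obtained by augmenting a finite Markov Decision Process (MDP) with nonnegative costs by the tail risk level of Conditional Value-at-Risk (CVaR). A nonrandomized controller who never observes the risk level faces the static CVaR problem. A controller who always observes it achieves the value computed by CVaR value iteration, which can be strictly smaller. We show that $k$ adaptively timed yes/no questions about the risk level bring the cost within the factor $1+\sqrt{5/(k+5)}$ of this value, for every finite horizon and for the discounted infinite horizon. For each fixed initial risk level $\alpha\in(0,1)$, the order $k^{-1/2}$ is optimal in the worst case over MDPs, even if a fully informed adviser may send $k$ arbitrary messages at times of its choice. In contrast, $k$ observations at prescheduled times do not improve the worst case over undiscounted finite-horizon MDPs. For finite horizons we also give a recursion that computes an optimal policy with $k$ observations.

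## 1. INTRODUCTION

There are two standard state augmentations for CVaR optimization in MDPs. Bäuerle and Ott [2] track the accumulated cost. Chow et al. [4], using the decomposition of Pflug and Pichler [10], track a tail risk level, which leads to a game in which an adversary moves this level. Ding and Feinberg [6] pointed out that the original decision maker does not see the adversary's moves. They proposed to track the slope of the value function instead, and claimed that an *autonomous* nonrandomized policy, which observes no risk level after the initial one, achieves the value of the game.

Hau et al. [9] showed that this claim is false: the value of the game can be strictly better than the optimal static CVaR. Godbout and Durand [8] traced the failure to inconsistent assignments of risk levels. Feinberg and Ding [7] then introduced the Dynamically augmented CVaR, a time-consistent criterion whose optimal value is the value of the game.

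So the risk level carries useful information, and we ask how often it has to be observed. The obvious answer depends on the horizon. One can observe it at each of $N$ epochs or, with a discount factor $\beta<1$, at the first $O((1-\beta)^{-1}\log(1/\epsilon))$ epochs for an error of $\epsilon$ times the range of the total cost. We prove that, for nonnegative costs, $5/\epsilon^2$ yes/no questions suffice for relative error $\epsilon$, whatever the horizon, the discount factor, the size of the MDP, and the initial risk level. For each fixed level in $(0,1)$, order $\epsilon^{-2}$ is necessary in the worst case. To our knowledge, the regime between no observation and full observation has not been studied for this game.

Our policy is the slope propagation of [6] with one addition. At a breakpoint of the value function, the algorithm in [6] may continue with either adjacent slope. We steer this choice, and ask a question only when both slopes are far from a target. The use of a supergradient as the state of an uninformed player goes back to the dual games of De Meyer [5]. Square-root rates also occur in repeated games with incomplete information [1] and in prediction with few labels [3]. We use no results from these three works.

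For a bounded random variable $Z$ and $\alpha\in(0,1]$, CVaR is given by (see [10, 11])
$$\alpha\, CVaR_\alpha(Z)=\max\{E[YZ]:0\le Y\le1,\ EY=\alpha\}=\min_{s\in\mathbb R}\{\alpha s+E(Z-s)^+\}.\tag{1}$$

We consider an MDP $(\mathbb X,\mathbb A,A(\cdot),c,p)$ with finite state and action sets, one-step costs $c(x,a,x')\ge0$, terminal costs $v_0(x)\ge0$, and a discount factor $\beta\in(0,1]$. The horizon $N$ is finite or infinite, and $\beta<1$ if $N=\infty$. Let $Z_t=\sum_{i<t}\beta^ic(x_i,a_i,x_{i+1})$. The total cost is $Z=Z_N+\beta^Nv_0(x_N)$ if $N<\infty$, and $Z=Z_\infty$ otherwise. All strategies in this paper are nonrandomized.

## 2. RISK-AUGMENTED GAME WITH INSPECTIONS

The game starts at $(x_0,y_0)=(x,\alpha)$. At epoch $t$, player I chooses $a_t\in A(x_t)$. Player II, who sees the whole past and $a_t$, then chooses a vector $u\in B(x_t,y_t,a_t)$, where
$$B(x,y,a)=\Big\{u\in[0,1]^{\mathbb X}:\ \sum_{x'}p(x'|x,a)u(x')=y\Big\}.$$
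The next state is $x_{t+1}\sim p(\cdot|x_t,a_t)$, and the next risk level is $y_{t+1}=u(x_{t+1})$. Thus $(y_t)$ is a bounded martingale. Player I pays $E[y_NZ]$, where $y_\infty=\lim_t y_t$.

This is the robust MDP of [4, 6], written under the nominal probability with $u=yb$. The payoff is $\alpha$ times the expected cost in a perturbed model, and $y_t/\alpha$ is the likelihood ratio accumulated by the perturbations up to time $t$.

If player I observes every $y_t$, the value of the game is $\mathcal V_N(x,\alpha)$, where $\mathcal V_0(x,y)=yv_0(x)$ and
$$Q_{n+1}((x,y),a)=\max_{u\in B(x,y,a)}\sum_{x'}p(x'|x,a)\big[u(x')c(x,a,x')+\beta\mathcal V_n(x',u(x'))\big],\tag{2}$$
$$\mathcal V_{n+1}(x,y)=\min_{a\in A(x)}Q_{n+1}((x,y),a).\tag{3}$$
For $\beta<1$ these functions converge uniformly to $Q_\infty$ and $\mathcal V_\infty$, which satisfy the same equations. By induction and passage to the limit, each of them is concave and nondecreasing in $y$ and lies between $0$ and a constant multiple of $y$. In particular, each is Lipschitz in $y$.

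We now restrict the information of player I.

- A *$k$-inspection policy* may read $y_t$ before choosing $a_t$, at no more than $k$ epochs of any play. Its decisions to inspect and its actions depend only on $\alpha$, the physical history $h_t=(x_0,a_0,\dots,x_t)$, and the readings obtained so far.
- Such a policy is a *threshold policy* if it uses each reading only to answer one question "is $y_t\ge\tau$?", with $\tau$ chosen before the reading.
- In a *$k$-message scheme*, an adviser sees the entire play. Before each action it either stays silent or sends a message from an arbitrary set, and it sends at most $k$ messages in any play. The actions depend on $\alpha$, the physical history, and the messages with their dates.

Every $k$-inspection policy is a $k$-message scheme, because the adviser can simulate it. For a policy or scheme $\pi$, let $J^\pi$ be the supremum of $E[y_NZ]$ over the strategies of player II. Let $\mathcal V_N^{(k)}(x,\alpha)$ be the infimum of $J^\pi$ over $k$-inspection policies.

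Always $J^\pi\ge\mathcal V_N(x,\alpha)$. The $0$-inspection policies are the nonrandomized autonomous policies of [6]. Against such a policy, player II can generate any $Y$ in (1) by setting $y_t=E[Y|h_t]$. Hence $\mathcal V_N^{(0)}(x,\alpha)/\alpha$ is the optimal static CVaR.

**THEOREM 2.1.** *For every finite MDP with nonnegative costs, every horizon $N\le\infty$ (with $\beta<1$ if $N=\infty$), every $x\in\mathbb X$, $\alpha\in(0,1]$, and $k\ge0$, there is a threshold $k$-inspection policy $\pi$ such that*
$$J^\pi\le\Big(1+\sqrt{\frac5{k+5}}\Big)\mathcal V_N(x,\alpha).$$

**THEOREM 2.2.** *Let $\alpha\in(0,1)$, $\beta\in(0,1]$, and $k\ge0$. There are a finite MDP with nonnegative costs and at most two actions per state, and a state $x$, with the following property. For every horizon $N\ge12k+13$ (including $N=\infty$ if $\beta<1$), we have $\mathcal V_N(x,\alpha)>0$, and every $k$-message scheme $\pi$ satisfies*
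$$J^\pi\ge\Big(1+\frac{1-\alpha}{100\sqrt{k+1}}\Big)\mathcal V_N(x,\alpha).$$

Thus the worst-case relative loss has the exact order $(k+1)^{-1/2}$, uniformly in $\alpha\in(0,1/2]$, for yes/no questions, exact readings, and messages alike. We have not optimized the constants, and we do not determine the dependence on $\alpha$ as $\alpha\to1$. Theorem 2.1 is proved in Section 3, and Theorem 2.2 in Section 4.

## 3. CONTROL WITH $k$ INSPECTIONS: SLOPE SELECTION

It is convenient to include the accumulated cost in the value functions. For a physical history $h=h_t$, put
$$F_h(y)=yZ_t+\beta^t\mathcal V_{N-t}(x_t,y),\qquad G_{h,a}(y)=yZ_t+\beta^tQ_{N-t}((x_t,y),a),$$
where $G_{h,a}$ is defined for $t<N$. Write $hax'$ for the history $h$ extended by $a$ and $x'$. Equations (2) and (3) become
$$F_h=\min_{a\in A(x_t)}G_{h,a},\qquad G_{h,a}(y)=\max_{u\in B(x_t,y,a)}\sum_{x'}p(x'|x_t,a)F_{hax'}(u(x')).\tag{4}$$
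If $t=N<\infty$, then $F_h(y)=yZ$. In this notation, the update $s'=(s-c)/\beta$ of [6] leaves the slope unchanged.

For any of these functions $f$ and $w\in[0,1]$, define the nonempty set
$$\partial f(w)=\{S\ge0:\ f(y)\le f(w)+S(y-w)\text{ for all }y\in[0,1]\}.$$
Taking $y=0$ gives
$$wS\le f(w)\qquad\text{for all }S\in\partial f(w).\tag{5}$$

The first lemma is a version of [6, Lemmas 3.2 and 3.3] that does not require piecewise linearity.

**LEMMA 3.1.** *Let $h=h_t$ with $t<N$, and let $w\in[0,1]$.*

*(a) For each $S\in\partial F_h(w)$ there are numbers $\underline S\le S\le\overline S$ and actions $\underline a,\overline a$ such that*
$$G_{h,\underline a}(w)=G_{h,\overline a}(w)=F_h(w),\qquad \underline S\in\partial G_{h,\underline a}(w),\qquad\overline S\in\partial G_{h,\overline a}(w).$$

*(b) If $S\in\partial G_{h,a}(w)$ and $u$ attains the maximum in (4) at $y=w$, then $S\in\partial F_{hax'}(u(x'))$ whenever $p(x'|x_t,a)>0$.*

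*Proof.* (a) Since $F_h$ is a minimum of finitely many concave Lipschitz functions, each of its one-sided derivatives at $w$ equals the corresponding derivative of some $G_{h,a}$ with $G_{h,a}(w)=F_h(w)$. If $0<w<1$, let $\underline S$ and $\overline S$ be the right and left derivatives of $F_h$, and take the corresponding actions. If $w\in\{0,1\}$, the only one-sided derivative determines the set $\partial F_h(w)$. The corresponding action then has $\partial G_{h,a}(w)=\partial F_h(w)$, and we take $\underline S=\overline S=S$.

(b) Let $p'=p(x'|x_t,a)>0$ and $y\in[0,1]$. Replacing $u(x')$ by $y$ gives a vector that is feasible at the level $w'=w+p'(y-u(x'))$. Therefore
$$p'\big[F_{hax'}(y)-F_{hax'}(u(x'))\big]\le G_{h,a}(w')-G_{h,a}(w)\le Sp'(y-u(x')).\qquad\square$$

For $j\ge0$, define $\gamma_j$ and $\lambda_j>1$ by
$$\gamma_j=\sqrt{\frac5{j+5}},\qquad\sqrt{\lambda_j}-\frac1{\sqrt{\lambda_j}}=\gamma_j.$$
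Both sequences decrease, and $\gamma_0=1$.

**LEMMA 3.2.** *Let $j\ge1$, $T>0$, $0\le T_1\le T/\lambda_j$, and $T_2\ge\lambda_jT$. Define $q\in(0,1)$ by $qT_1+(1-q)T_2=T$. Then*
$$\gamma_{j-1}\big(q\sqrt{T_1}+(1-q)\sqrt{T_2}\big)\le\gamma_j\sqrt T.$$

*Proof.* By concavity, the chord of the square root over $[T_1,T_2]$ lies below its chord over $[T/\lambda_j,\lambda_jT]$ at the point $T$. The height of the latter chord at $T$ is
$$\frac{2\sqrt{\lambda_j}}{1+\lambda_j}\sqrt T=\frac{\sqrt T}{\sqrt{1+\gamma_j^2/4}}.$$
It remains to note that
$$\frac{\gamma_{j-1}^2}{\gamma_j^2}=1+\frac1{j+4}\le1+\frac5{4(j+5)}=1+\frac{\gamma_j^2}4.\qquad\square$$

The algorithm stores four quantities:

- a *nominal* risk level $w$, which would be the true level if player II used the maximizers chosen by the algorithm;
- a slope $S\in\partial F_h(w)$;
- a *target* $T$, which plays the role of $s$ in (1);
- a counter $j$ of the remaining questions, with an extra terminal value $j=-1$.

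The true level $y_t$ may be far from $w$. The algorithm keeps $S$ in the window $[T/\lambda_j,T]$, and asks a question only when the two slopes of Lemma 3.1(a) lie on opposite sides of this window. The answer moves $T$ by a factor of at least $\lambda_j$. By Lemma 3.2, the gain from such a move pays for the wider window used afterwards.

**Subroutine 1: Slope Selection**

Input: the history $h=h_t$ and the variables $(w,S,T,j)$. Put $M=F_h(w)$, take $\underline S,\overline S,\underline a,\overline a$ from Lemma 3.1(a), and execute the first rule that applies.

1. If $\overline S\le T$, set $(S,a)=(\overline S,\overline a)$.
2. If $j=-1$, or if $j\ge0$ and $T\le\lambda_j\underline S$, set $(S,a)=(\underline S,\underline a)$.
3. If $j=0$, set $(S,a)=(\underline S,\underline a)$ and $j=-1$.
4. Otherwise put $T_1=\underline S$ and $T_2=\lambda_j\overline S$, and ask whether
$$y_t\ \ge\ w-\frac{\gamma_{j-1}\sqrt{wM}}{\sqrt{T_1}+\sqrt{T_2}}.\tag{6}$$
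If so, set $(S,a,T)=(\underline S,\underline a,T_1)$. If not, set $(S,a,T)=(\overline S,\overline a,T_2)$. Then decrease $j$ by one.

**Algorithm 1: CVaR Control with $k$ Inspections**

1. Choose $S_0\in\partial F_{h_0}(\alpha)$, and set $(w,S,T,j)=(\alpha,S_0,S_0,k)$.
2. At each epoch $t<N$, run Subroutine 1 and perform the action $a$ that it selects. Choose a maximizer $\hat u$ in (4) for $G_{h_t,a}(w)$, observe $x_{t+1}$, and set $w=\hat u(x_{t+1})$.

This is a threshold $k$-inspection policy. Since $\alpha S_0\le\mathcal V_N(x,\alpha)$ by (5), the next theorem implies Theorem 2.1.

**THEOREM 3.3.** *Under the assumptions of Theorem 2.1, the policy $\pi$ defined by Algorithm 1 satisfies*
$$J^\pi\le\mathcal V_N(x,\alpha)+\gamma_k\sqrt{\alpha S_0\,\mathcal V_N(x,\alpha)}.$$

*Proof.* At the beginning of every epoch, including epoch $N$ when $N<\infty$,
$$S\in\partial F_h(w),\qquad S\le T,\qquad\text{and}\quad T\le\lambda_jS\ \text{ if }j\ge0.\tag{7}$$
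These relations hold initially, and the first is preserved by Lemma 3.1. Rule 1 raises $S$ but not above $T$. Rules 2 and 3 lower $S$, and afterwards either $j=-1$ or $T\le\lambda_jS$. Rule 4 produces $T=S$ or $T=\lambda_jS\le\lambda_{j-1}S$. So the other two relations are preserved as well.

Fix a strategy of player II. With $y$ the true risk level and $M=F_h(w)$, define
$$\Psi=M+T(y-w)+L,\qquad L=\begin{cases}\gamma_j\sqrt{wTM},&j\ge0,\\ wT,&j=-1.\end{cases}$$

*Step 1: $F_h(y)\le\Psi$ at the beginning of every epoch.* By (7),
$$F_h(y)\le M+S(y-w)\le M+T(y-w)+w(T-S).$$
If $j=-1$, then $w(T-S)\le L$ because $S\ge0$. If $j\ge0$, the inequalities $S\le T\le\lambda_jS$ give $T-S\le\gamma_j\sqrt{ST}$. Since $wS\le M$ by (5), we obtain $w(T-S)\le\gamma_j\sqrt{wTM}=L$.

*Step 2: Subroutine 1 does not increase $\Psi$.* Rules 1 and 2 leave $\Psi$ unchanged. Under rule 3 we have $T<\overline S$, so $wT\le w\overline S\le M$ by (5). Hence the new value $wT$ of $L$ is at most the old value $\sqrt{wTM}$.

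Under rule 4 we have $\lambda_j\underline S<T<\overline S$, so Lemma 3.2 applies to $T_1$ and $T_2$. Put
$$\psi(\tau)=M+\tau(y-w)+\gamma_{j-1}\sqrt{w\tau M}.$$
Then
$$\psi(T_2)-\psi(T_1)=(T_2-T_1)\Big[y-w+\frac{\gamma_{j-1}\sqrt{wM}}{\sqrt{T_1}+\sqrt{T_2}}\Big].$$
Question (6) therefore selects the smaller of $\psi(T_1)$ and $\psi(T_2)$ as the new value of $\Psi$. By Lemma 3.2, this value is at most
$$q\psi(T_1)+(1-q)\psi(T_2)\le M+T(y-w)+\gamma_j\sqrt{wTM},$$
which is the old value.

*Step 3: a transition does not increase the conditional expectation of $\Psi$.* The variables $T$ and $j$ do not change during a transition. Let primes denote the new values, and take expectations over $x_{t+1}$. We have $Ey'=y$ for every choice of player II. Also $Ew'=w$ and $EM'=G_{h,a}(w)=M$. Finally, $E\sqrt{w'M'}\le\sqrt{wM}$ by the Cauchy–Schwarz inequality. Hence $E\Psi'\le\Psi$.

The three steps show that, for every finite $t\le N$,
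$$E[F_{h_t}(y_t)]\le\Psi_0=\mathcal V_N(x,\alpha)+\gamma_k\sqrt{\alpha S_0\,\mathcal V_N(x,\alpha)}.$$
If $N<\infty$, take $t=N$. If $N=\infty$, use $F_{h_t}(y_t)\ge y_tZ_t$ and bounded convergence. $\square$

## 4. LOWER BOUNDS: MESSAGES AND FIXED SCHEDULES

In the following example, player I must move a point left or right at every epoch. A fully informed player can use each move to counter player II. An uninformed player makes predictable moves, which player II can exploit.

*Proof of Theorem 2.2.* Put
$$m=12(k+1),\qquad r=\lceil10\sqrt{k+1}\,\rceil,\qquad\delta=\frac1{2r},\qquad\theta=\alpha(1-\alpha).$$
Positions $z$ lie in the grid $\{0,\delta,2\delta,\dots,1\}$. The MDP has *running* states $(t,z)$ for $0\le t<m$, *exit* states $[t,z]$ for $1\le t\le m$, and two absorbing states. The initial state is $x=(0,1/2)$.

At $(t,z)$, player I chooses a grid point $z'=z\pm\delta$. The next state is $[t+1,z']$ with probability $1/(m-t)$, and $(t+1,z')$ otherwise. Thus the exit time $\tau$ is uniform on $\{1,\dots,m\}$ under every policy.

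At $[t,z]$ there is one action. With probability $\alpha^2$ it leads to the first absorbing state at the cost $\beta^{-t}(z+(1-z)/\alpha)$. Otherwise it leads to the second absorbing state at the cost $\beta^{-t}z$. All other costs, including $v_0$, are zero.

If $[t,z]$ is reached with risk level $y$, the largest payoff for player II is
$$zy+\frac{1-z}\alpha\min\{y,\alpha^2\}\le\alpha+z(y-\alpha),\quad\text{with equality if }y\ge\alpha^2.\tag{8}$$
Keeping the level at $\alpha$ until exit shows that $\mathcal V_N(x,\alpha)\ge\alpha>0$.

*Step 1: $\mathcal V_N(x,\alpha)\le\alpha+\theta\delta/15$.* Let $g(y)=(1-\alpha)y+\alpha(1-y)$. This function is affine, $|y-\alpha|\le g(y)$, and $g(\alpha)=2\theta$. Let $\rho_t(z)$ be the probability that a simple symmetric random walk on the grid, located at $z$ at time $t$, visits $\{0,1\}$ during the times $t,\dots,m$. We claim that, if $h$ ends at $(t,z)$ or $[t,z]$, then
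$$F_h(y)\le\alpha+z(y-\alpha)+\delta g(y)\rho_t(z).\tag{9}$$

For exit states this follows from (8). At a running state with $z\in\{0,1\}$, player I can alternate between $z$ and its neighbor. The exit position $z_\tau$ then satisfies
$$z_\tau(y_\tau-\alpha)\le z(y_\tau-\alpha)+\delta g(y_\tau).$$
Now (9) follows from (8) and optional stopping, since $\rho_t(z)=1$.

For a running state with $0<z<1$, use backward induction on $t$. The bound (9) at time $t+1$ is affine in $y$ and holds at both possible successors. By (4), the action $z'$ therefore satisfies
$$G_{h,z'}(y)\le\alpha+z'(y-\alpha)+\delta g(y)\rho_{t+1}(z').$$
The minimum over $z'=z\pm\delta$ is at most the average, which is the right-hand side of (9).

Hoeffding's maximal inequality for the simple random walk gives
$$\rho_0(1/2)\le2e^{-r^2/(2m)}\le2e^{-25/6}<1/30.$$
Step 1 follows from (9) with $t=0$ and $y=\alpha$.

*Step 2: $J^\pi\ge\alpha+\theta\delta/3$ for every $k$-message scheme $\pi$.* Player II divides the epochs $0,\dots,m-1$ into blocks $\{t,t+1\}$ with $t$ even. Each block that is reached before exit will start at the level $\alpha$.

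Suppose that player I has chosen $z_{t+1}$ at epoch $t$. Player II computes the move $\eta_t\delta$, with $\eta_t\in\{-1,1\}$, that player I would make at $(t+1,z_{t+1})$ *if the adviser were silent at epoch $t+1$*. This move is determined by the physical history and the messages sent so far, and player II knows both. Player II then assigns the following levels.

| Epoch | Level at the exit successor | Level at the running successor |
|---|---|---|
| $t$ | $\alpha-\eta_t\theta$ | $\alpha+\eta_t\theta/(m-t-1)$ |
| $t+1$ | $\alpha+\eta_t\theta$ | $\alpha$ |

The exit probabilities at these two epochs are $1/(m-t)$ and $1/(m-t-1)$, so both rows preserve the mean. All assigned levels belong to $[\alpha-\theta,\alpha+\theta]\subset[\alpha^2,1]$. At exit states player II plays optimally, so equality holds in (8).

Let $z_1,\dots,z_m$ be the positions chosen in the play with $\tau=m$. Since all strategies are nonrandomized, every other play agrees with this one until it exits. The payoff is therefore
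$$\alpha+\frac\theta m\sum_{t\text{ even},\ t<m}\eta_t(z_{t+2}-z_{t+1}).$$
A term of the sum equals $\delta$ if no message is sent at epoch $t+1$, and it is at least $-\delta$ in any case. There are $m/2$ terms and at most $k$ messages. So the payoff is at least
$$\alpha+\theta\delta\Big(\frac12-\frac{2k}m\Big)\ge\alpha+\frac{\theta\delta}3.$$

*Step 3.* We have $1/(22\sqrt{k+1})\le\delta\le1/20$. By Steps 1 and 2,
$$\frac{J^\pi-\mathcal V_N(x,\alpha)}{\mathcal V_N(x,\alpha)}\ge\frac{(4/15)\theta\delta}{(301/300)\alpha}=\frac{80}{301}(1-\alpha)\delta\ge\frac{1-\alpha}{100\sqrt{k+1}}.\qquad\square$$

The freedom to choose the inspection times during the play is essential in Theorem 2.1.

**THEOREM 4.1.** *Consider a finite MDP with nonnegative costs, $\beta=1$, and $N<\infty$. Fix $x$, $\alpha\in(0,1]$, and an integer $\ell\ge1$. There is an undiscounted finite MDP with nonnegative costs and horizon $\ell N+1$ whose game value at the level $\alpha$ is $\mathcal V_N(x,\alpha)$, and in which every policy $\pi$ that inspects only at $k\le\ell$ epochs fixed in advance satisfies*
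$$J^\pi\ge\mathcal V_N(x,\alpha)+\Big(1-\frac k\ell\Big)\big(\mathcal V_N^{(0)}(x,\alpha)-\mathcal V_N(x,\alpha)\big).$$

*Proof.* At epoch $0$, the new MDP draws $i$ uniformly from $\{0,\dots,\ell-1\}$. It waits at no cost until epoch $1+iN$ and then runs a copy of the original MDP from $x$ for $N$ epochs. The terminal cost is added to the cost of the last of these transitions, after which the process is absorbed at no cost. By (2) and concavity of $\mathcal V_N(x,\cdot)$, the value of the new game is $\mathcal V_N(x,\alpha)$.

Let player II keep the level at $\alpha$ until the copy starts. The $\ell$ possible time windows are disjoint, so at least $\ell-k$ of them contain no inspection. In each such window, player I follows a nonrandomized autonomous policy, and player II can obtain at least $\mathcal V_N^{(0)}(x,\alpha)$. In the other windows, player II can obtain at least $\mathcal V_N(x,\alpha)$. Averaging over $i$ completes the proof. $\square$

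Letting $\ell\to\infty$ shows that, over undiscounted finite-horizon MDPs, the worst-case relative loss with $k$ prescheduled inspections is the same as with none. By Theorem 2.2 with $k=0$, this loss is at least $(1-\alpha)/100$.

## 5. EXACT VALUE ITERATION WITH INSPECTIONS

For finite horizons, an optimal $k$-inspection policy can be computed. Let $\operatorname{vex}$ denote the largest convex minorant in the variable $s\in\mathbb R$. For $j\ge0$, put $U_0^j(x,s)=(v_0(x)-s)^+$ and
$$R_{n+1}^j(x,s)=\min_{a\in A(x)}\sum_{x'}p(x'|x,a)\,\beta\,U_n^j\Big(x',\frac{s-c(x,a,x')}\beta\Big),\tag{10}$$
$$U_{n+1}^0=R_{n+1}^0,\qquad U_{n+1}^j=\min\{R_{n+1}^j,\ \operatorname{vex}R_{n+1}^{j-1}\}\quad(j\ge1).\tag{11}$$
For $j=0$ this is a form of the recursion in [2]. Each inspection permits one convexification.

**THEOREM 5.1.** *If $N<\infty$, then for all $x\in\mathbb X$, $\alpha\in(0,1]$, and $k\ge0$,*
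$$\mathcal V_N^{(k)}(x,\alpha)=\min_{s\in\mathbb R}\{\alpha s+U_N^k(x,s)\},$$
*and this value is attained by a threshold policy. In particular, exact readings are no more useful than yes/no questions.*

*Proof.* By induction, every function $R$ of $s$ occurring in (10) and (11) is continuous and piecewise linear, with finitely many pieces and with slopes in $[-1,0]$. It has slope $-1$ far to the left and vanishes far to the right. Its two outer pieces therefore lie on supporting lines. Consequently, for each $s$ there are $s_1,s_2$ and $q\in[0,1]$ with
$$s=qs_1+(1-q)s_2,\qquad\operatorname{vex}R(s)=qR(s_1)+(1-q)R(s_2).\tag{12}$$

For a continuous concave function $f$ on $[0,1]$, let $f^*(s)=\max_y\{f(y)-ys\}$. We use two forms of Fenchel duality. First, $f(y)=\inf_s\{ys+f^*(s)\}$. Second, the function $f(y)=\min_s\{ys+R(s)\}$ is concave and piecewise linear, and $f^*=\operatorname{vex}R$.

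Regard a policy as defined for all conceivable readings, so that it can be run from any initial level $y$, which it sees only if it inspects. Write $J^\pi(y)$ for its worst-case payoff from $(x,y)$ with $n$ epochs to go.

*Upper bound.* We show by induction on $n$ that, for all $x,s,j$, some threshold $j$-inspection policy satisfies
$$J^\pi(y)\le ys+U_n^j(x,s)\qquad\text{for all }y\in[0,1].$$
For $n=0$ this is the inequality $y(v_0(x)-s)\le(v_0(x)-s)^+$.

For $n\ge1$, use a minimizing action in (10) without inspecting. At $x'$, continue with the policy given by the induction hypothesis for $(s-c(x,a,x'))/\beta$. Since $\sum_{x'}p(x'|x,a)u(x')=y$, this guarantees $ys+R_n^j(x,s)$.

If $j\ge1$, there is a second option. Apply (12) to $R_n^{j-1}(x,\cdot)$ and ask which of the two numbers $ys_i+R_n^{j-1}(x,s_i)$, $i=1,2$, is smaller. This takes one threshold question. Then proceed as above with that $s_i$ and with $j-1$ inspections. This guarantees $ys+\operatorname{vex}R_n^{j-1}(x,s)$. The better of the two options completes the induction.

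*Lower bound.* We show by induction on $n$ that every $j$-inspection policy $\pi$ admits a concave piecewise linear function $f\le J^\pi$ with $f^*\ge U_n^j(x,\cdot)$. For $n=0$, take $f(y)=yv_0(x)$.

Let $n\ge1$, and suppose first that $\pi$ does not inspect at its first epoch. Its first action $a$ and its continuation policies $\pi_{x'}$ then do not depend on the risk levels. Let $f_{x'}$ be the functions associated with $\pi_{x'}$, and put
$$f(y)=\max_{u\in B(x,y,a)}\sum_{x'}p(x'|x,a)\big[u(x')c(x,a,x')+\beta f_{x'}(u(x'))\big].$$
This function is concave and piecewise linear, and $f\le J^\pi$. In the definition of $f^*$, the maximization over $y$ removes the constraint linking the coordinates of $u$. Hence
$$f^*(s)=\sum_{x'}p(x'|x,a)\,\beta f_{x'}^*\Big(\frac{s-c(x,a,x')}\beta\Big)\ge R_n^j(x,s).\tag{13}$$

Suppose now that $\pi$ inspects at its first epoch. After reading $y$, it follows a $(j-1)$-inspection policy $\pi_y$ that does not inspect at that epoch. Applying (13) and duality to $\pi_y$ gives
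$$J^\pi(y)=J^{\pi_y}(y)\ge\min_s\{ys+R_n^{j-1}(x,s)\}=:f(y),$$
and $f^*=\operatorname{vex}R_n^{j-1}(x,\cdot)$. In both cases $f^*\ge U_n^j(x,\cdot)$, which completes the induction.

For $n=N$ and $j=k$, we obtain $J^\pi(\alpha)\ge f(\alpha)\ge\min_s\{\alpha s+U_N^k(x,s)\}$. The upper bound, applied with a minimizing $s$, attains this value. $\square$

Theorem 5.1 also gives the results a meaning in the original MDP, where there is no player II. Allow the controller, at no more than $k$ epochs, to design and play a two-outcome lottery with mean zero, drawn independently of the transitions of the MDP. Let $D$ be the discounted sum of the winnings. By (12), equations (10) and (11) are the Bellman equations for minimizing $E(Z-D-s)^+$. By (1), $\mathcal V_N^{(k)}(x,\alpha)/\alpha$ is then the smallest static CVaR of $Z-D$.

Thus one observation of the risk level is worth exactly one fair lottery. For finite horizons and nonnegative costs, $5/\epsilon^2$ such lotteries bring the static CVaR within the factor $1+\epsilon$ of the value $\mathcal V_N(x,\alpha)/\alpha$ returned by CVaR value iteration. For each fixed $\alpha\in(0,1)$, this order is optimal in the worst case.
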